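# Soft Alignments in Hilbert Space: Infinite divisibility of the Delannoy numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic time warping (DTW) cannot distinguish two time series that visit the same states at different speeds. Its smoothed version can: Janati, Cuturi and Gramfort proved that, at low temperature, soft-DTW grows at least quadratically with a time shift. We ask whether this is the growth of a squared *distance*. We prove that, on all time warps of any signal and for any ground cost, the rescaled soft-DTW divergence tends to a squared Hilbert distance as the temperature vanishes. This follows from a property of independent interest: every positive entrywise power of the matrix of Delannoy numbers is positive semidefinite. The limit is equivalent to the Hellinger distance between the times spent in each state. For shifts, the Hilbert embedding remains exact on an explicit range of positive temperatures. For general warps of length $T$, the triangle inequality first fails at a temperature asymptotic to $\mu/(T\log(1+\sqrt2))$, where $\mu$ is the smallest positive cost.

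## 1 Introduction

Many learning algorithms need more from a dissimilarity than the ability to tell inputs apart. Metric trees use the triangle inequality. Classical multidimensional scaling and Gaussian kernels require a squared Hilbert distance. We study whether the temporal information captured by soft alignments has these properties.

**Time shifts.** Soft-DTW (Cuturi and Blondel, 2017) replaces the minimum over alignments by a soft minimum at temperature $\beta$. Janati et al. (2019) combined it with optimal transport to define Spatio-Temporal Alignments (STA). They noticed that a shift changes the *number* of alignments of zero cost, which involves the Delannoy numbers $D_{m,n}$. They deduced a lower bound quadratic in the shift, provided that

$$\mu/\beta\ \ge\ \log(3TD_{T,T}). \tag{1}$$

Janati et al. (2022) refined the Delannoy estimates and treated single spikes at all temperatures. These results compare two series at a time, so they do not say whether the values fit into a common geometry.

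**Divergences and kernels.** Blondel et al. (2021) debiased soft-DTW. Their divergence is non-negative whenever the global alignment kernel of Cuturi et al. (2007) is positive semidefinite, but it can be negative for the squared Euclidean cost (Cho and Jang, 2026). A Hilbert embedding requires much more, namely positivity of *all fractional powers* of the kernel. Debiasing does not provide this in general: the square root of the Sinkhorn divergence even violates the triangle inequality (Lavenant et al., 2024).

**Infinite divisibility.** A kernel with positive entries is *infinitely divisible* if all its positive entrywise powers are positive semidefinite (Horn, 1969). The closest result to ours is that the Pascal matrix, which counts lattice paths without diagonal steps, has this property (Bhatia, 2006). The proof rests on a product formula, which Delannoy numbers lack. The Delannoy matrix is totally positive (see Cui and Zhu, 2023), but this is not sufficient. For example, the Hankel matrix of Bell numbers is totally positive, yet infinitely divisible only up to order 4 (Grover et al., 2020).

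**Our contributions.** To our knowledge, the following results are new.

1. The Delannoy matrix is infinitely divisible, for any non-negative weight on diagonal steps (Theorem 1).
2. At zero temperature, the rescaled soft-DTW and STA divergences are squared Hilbert distances on the warps of any signal (Theorem 2). We give a closed-form approximation of this distance (Proposition 2).
3. At positive temperature, we obtain an exact embedding of shifts and a metric on all warps (Theorem 3). The critical temperature for the triangle inequality is asymptotically twice the largest $\beta$ allowed by (1) (Corollary 1).

**Structure.** Section 2 gives the definitions. Section 3 proves infinite divisibility, and Section 4 applies it to time series. Section 5 shows where the conclusions stop holding. Two longer proofs are in the appendix.

**Notation.** We write $\mathcal A_{m,n}$ for the set of paths from $(1,1)$ to $(m,n)$ with steps $(1,0),(0,1),(1,1)$. We set $D_{m,n}=|\mathcal A_{m,n}|$, $D_m=D_{m,m}$ and $D_{m,0}=D_{0,m}=0$. A symmetric kernel is *PSD* if all its finite principal submatrices are positive semidefinite. Products, powers and logarithms of kernels are entrywise. A *contrast* is a finitely supported real vector whose entries sum to zero.

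## 2 Background on soft-DTW and Hilbert embeddings

### 2.1 Soft-DTW and time warps

Let $C\ge0$ be a finite symmetric cost that vanishes exactly on the diagonal. One example is the squared Euclidean distance. Another is the unbalanced Sinkhorn divergence with a positive definite Gibbs kernel (Janati et al., 2019, Section 4), so our results cover STA.

For series $x,y$ of lengths $m,n$, soft-DTW equals $-\beta\log Z_\beta(x,y)$, where

$$Z_\beta(x,y)=\sum_{A\in\mathcal A_{m,n}}\exp\Big(-\frac1\beta\sum_{(s,t)\in A}C(x_s,y_t)\Big).$$

The soft-DTW divergence, divided by $\beta$, is

$$d_\beta(x,y)=\log\frac{\sqrt{Z_\beta(x,x)Z_\beta(y,y)}}{Z_\beta(x,y)}.$$

**Definition 1 (Warps and shifts).** A *pattern* is a sequence $u=(u_1,\dots,u_\ell)$ with $\ell\ge2$ and $u_i\ne u_{i+1}$. Given positive integers $a=(a_1,\dots,a_\ell)$, the *warp* $x^a$ repeats each $u_i$ exactly $a_i$ times, in order. We write $\mathcal W(u)$ for the set of all warps and $\mathcal W_T(u)$ for those of length at most $T$. The *shifts* of $x^a$ are the warps with durations $(a_1+k,a_2,\dots,a_{\ell-1},a_\ell-k)$, where $-a_1<k<a_\ell$.

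Every non-constant series is a warp of a unique pattern. We let $\mu$ be the smallest positive value of $C(u_i,u_j)$, and set $q=e^{-\mu/\beta}$.

### 2.2 Hilbert embeddings

Let $d$ be symmetric and zero on the diagonal. By Schoenberg (1938), the following are equivalent:

- $d(x,y)=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ into a Hilbert space;
- $\sum_{x,y}c_xc_yd(x,y)\le0$ for every contrast $c$;
- $e^{-\tau d}$ is PSD for every $\tau>0$.

If, in addition, $d$ is positive off the diagonal, we call it a *squared Hilbert distance*. For a contrast $c$, the self-comparison terms cancel, so we must determine the sign of

$$Q_\beta(c):=\sum_{x,y}c_xc_y\log Z_\beta(x,y)=-\sum_{x,y}c_xc_y\,d_\beta(x,y).$$

We also use Schur's theorem that a product of PSD kernels is PSD.

## 3 The Delannoy matrix is infinitely divisible

**Weighting diagonal steps.** For $m,n\ge0$, the number of paths in $\mathcal A_{m+1,n+1}$ with $j$ diagonal steps is

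$$N_j=\frac{(m+n-j)!}{j!\,(m-j)!\,(n-j)!},\qquad 0\le j\le\min(m,n). \tag{2}$$

Let $P_w(m,n)=\sum_jN_jw^j$. Then $P_0(m,n)=\binom{m+n}{m}$ and $P_1(m,n)=D_{m+1,n+1}$.

For $t\in\mathbb R$, set $w=e^{-t}$ and let $J$ take the value $j$ with probability $N_jw^j/P_w(m,n)$. The expected number of diagonal steps is

$$g_t(m,n):=\mathbb EJ=-\frac{d}{dt}\log P_{e^{-t}}(m,n)\ \in\ [0,\min(m,n)].$$

**Lemma 1 (Riccati equation).** *With $p_t=1/(1+e^t)$,*

$$\dot g_t=g_t^2-(m+n+1-p_t)\,g_t+p_t\,mn. \tag{3}$$

*Proof.* By (2), $(j+1)(m+n-j)N_{j+1}=(m-j)(n-j)N_j$, where both sides are zero for $j=\min(m,n)$. Multiplying by $w^{j+1}$ and summing gives

$$\mathbb E[J(m+n+1-J)]=w\,\mathbb E[(m-J)(n-J)].$$

Since $p_t=w/(1+w)$, this reads $\mathbb EJ^2=(m+n+1-p_t)g_t-p_tmn$. Finally, $\dot g_t=-\operatorname{Var}J=g_t^2-\mathbb EJ^2$. ∎

Equation (3) preserves PSD kernels as $t$ increases, that is, as the diagonal weight *decreases*. We therefore cannot start from the Pascal matrix. We start instead from an infinite diagonal weight, and show that the equation forgets its initial condition there.

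**Proposition 1.** *For every $t\in\mathbb R$, the kernel $g_t$ is PSD.*

*Proof.* For $r\le t$, define the positive, rank-one PSD kernel

$$U_{r,t}(m,n)=e^{-m(t-r)}\,e^{-n(t-r)}\exp\Big(-\int_r^t(1-p_v)\,dv\Big).$$

Fix $s\in\mathbb R$. Variation of constants in (3) gives, for $t\ge s$,

$$g_t=U_{s,t}\,g_s+\int_s^tU_{r,t}\,(g_r^2+p_r\,mn)\,dr. \tag{4}$$

Define $f^{(0)}=0$ and

$$f^{(k+1)}_t=\int_s^tU_{r,t}\,\big((f^{(k)}_r)^2+p_r\,mn\big)\,dr.$$

The kernel $mn$ is PSD. By induction and Schur's theorem, every $f^{(k)}_t$ is PSD. By induction and (4), we also have $0\le f^{(k)}\le f^{(k+1)}\le g$ entrywise.

The iterates thus converge to PSD kernels $f_t$ with $0\le f_t\le g_t$. By monotone convergence, $f$ is a fixed point of the iteration, so it solves (3) on $[s,\infty)$.

Fix $(m,n)$ and put $\epsilon=g-f\ge0$. Subtracting the two equations and using $2g\le m+n$,

$$\dot\epsilon=-\epsilon^2+\epsilon\,(2g-m-n-1+p_t)\le-\epsilon^2 .$$

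If $\epsilon_t>0$ for some $t>s$, then $\epsilon>0$ and $(1/\epsilon)'\ge1$ on $[s,t]$. Hence, in all cases,

$$0\le g_t-f_t\le \frac1{t-s}.$$

Letting $s\to-\infty$ exhibits $g_t$ as an entrywise limit of PSD kernels. ∎

**Theorem 1.** *For every $w\ge0$, the kernels $\log(P_w/P_0)$ and $\log P_w$ are PSD. In particular, $(D_{m,n}^{\,\tau})_{m,n\ge1}$ is PSD for every $\tau>0$.*

*Proof.* For $w>0$, the kernel $\log(P_w/P_0)=\int_{-\log w}^\infty g_t\,dt$ is PSD by Proposition 1. Next, sum Frullani's integral

$$\int_0^1\frac{z^{i-1}(1-z^m)}{\log(1/z)}\,dz=\log\frac{m+i}{i}$$

over $1\le i\le n$. This gives the classical formula

$$\log P_0(m,n)=\int_0^1\frac{(1-z^m)(1-z^n)}{(1-z)\log(1/z)}\,dz. \tag{5}$$

So $\log P_0$ is PSD, and hence so is $\log P_w$. Expanding $P_w^\tau=\exp(\tau\log P_w)$ in a power series and applying Schur's theorem concludes the proof. ∎

**Quantitative positivity.** To reach positive temperatures, we need lower bounds on

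$$\Lambda(c)=\sum_{j,k\ge1}c_jc_k\log D_{j,k}.$$

**Lemma 2.** *Let $c$ be a contrast on the positive integers.*

*(i) If $c$ is supported on at most three points of $\{1,\dots,T\}$, then $\Lambda(c)\ge\|c\|_\infty^2/(16T^5)$.*

*(ii) If $c$ is supported in $\{1,\dots,T-1\}$, then $\Lambda(c)\ge4\|c\|_1^2/(TD_T^2)$.*

*Proof.* Use Theorem 1, formula (5), $\sum c_j=0$ and $z\log(1/z)\le1/2$:

$$\Lambda(c)\ge\int_0^1\frac{(\sum_jc_jz^{j-1})^2}{(1-z)\log(1/z)}\,dz\ge2\int_0^1\Big(\sum_jc_jz^{j-1/2}\Big)^2dz .$$

Let $S$ be a finite set of positive integers containing the support, and let $j\in S$. By the Gram–Müntz formula (Borwein and Erdélyi, 1995, Section 4.2), the distance in $L^2(0,1)$ from $z^{j-1/2}$ to the span of $\{z^{k-1/2}:k\in S\setminus\{j\}\}$ is $(2j)^{-1/2}\prod_{k\in S\setminus\{j\}}\frac{|j-k|}{j+k}$. Therefore

$$|c_j|\le\sqrt{j\,\Lambda(c)}\prod_{k\in S\setminus\{j\}}\frac{j+k}{|j-k|}.$$

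In case (i), the product is at most $(2T)^2$. In case (ii), take $S=\{1,\dots,N\}$ with $N=T-1$. The product equals $\frac12\frac{(N+j)!}{j!^2(N-j)!}$. By (2), this is half the number of paths in $\mathcal A_{T,T}$ with $N-j$ diagonal steps. Summing over $j$ gives $\|c\|_1\le\frac12D_T\sqrt{T\Lambda(c)}$. ∎

## 4 Soft-DTW puts a distance on time warps

**Counting alignments.** Call a cell of positive cost a *mismatch*. Set $R_{j,k}=1+D_{j,k-1}/D_{j,k}\in[1,2]$. The next lemma extends the count of Janati et al. (2019) from shifts to warps, and adds the first correction.

**Lemma 3.** *Let $x^a,x^b\in\mathcal W_T(u)$.*

*(i) The number of alignments without mismatch is $Z_0(x^a,x^b):=\prod_iD_{a_i,b_i}$.*

*(ii) The number with exactly one mismatch is $Z_0\sum_{i<\ell}\Gamma_i$, where*

$$\Gamma_i=R_{a_i,b_i}R_{b_{i+1},a_{i+1}}+R_{b_i,a_i}R_{a_{i+1},b_{i+1}}.$$

*(iii) We have $0\le\log(Z_\beta/Z_0)\le\eta$ with $\eta=8Tq+q^2D_T$. If the $u_i$ are pairwise distinct, one may instead take $\eta=9T^2q$.*

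The proof is in Appendix A.1.

**Zero temperature.** Define $\delta(j,k)=\log\big(\sqrt{D_jD_k}/D_{j,k}\big)$.

**Theorem 2.** *There is an injective map $\varphi$ from the positive integers into a Hilbert space such that, for every cost, every pattern and all warps,*

$$d_0(x^a,x^b):=\lim_{\beta\to0}d_\beta(x^a,x^b)=\sum_{i=1}^\ell\delta(a_i,b_i)=\sum_{i=1}^\ell\|\varphi(a_i)-\varphi(b_i)\|^2 .$$

*Thus $d_0$ is a squared Hilbert distance on $\mathcal W(u)$, and $e^{-\tau d_0}$ is PSD for every $\tau>0$.*

*Proof.* As $\beta\to0$, $Z_\beta$ tends to the number of alignments of zero cost. Lemma 3(i) gives the first equality. By Theorem 1, there is a map $\varphi$ with $\langle\varphi(j),\varphi(k)\rangle=\frac12\log D_{j,k}$, which gives the second. This map is injective by Lemma 2(i). ∎

For durations up to $T$, the features $\varphi(j)$ come from factorizing a single $T\times T$ matrix, which depends neither on the cost nor on the signal.

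**Identifying the distance.** For $a,b>0$, let

$$h(a,b)=\frac12\int_a^b\!\!\int_a^b\frac{ds\,dt}{\sqrt{s^2+t^2}}=(a+b)\log(1+\sqrt2)-G(a,b),$$

where $G(s,t)=s\operatorname{arsinh}(t/s)+t\operatorname{arsinh}(s/t)$. The second equality follows from $\partial_s\partial_tG=(s^2+t^2)^{-1/2}$. The function $G$ is the known exponential growth rate of the Delannoy numbers (Pemantle and Wilson, 2002). The following bounds control the *relative* error, even for neighboring durations.

**Proposition 2.** *For all positive integers $a,b$,*

$$h(a,b)\le\delta(a,b)\le\Big(1+\frac{13}{\min(a,b)}\Big)h(a,b).$$

*Consequently, for all warps,*

$$0.6\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2\le d_0(x^a,x^b)\le20\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2 .$$

The proof is in Appendix A.2.

For small relative changes of the durations, Proposition 2 gives

$$d_0(x^a,x^b)\sim\frac1{2\sqrt2}\sum_i\frac{(a_i-b_i)^2}{a_i}.$$

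This is the Fisher–Rao metric, up to a constant. Elastic methods put this geometry on warps by design (Srivastava and Klassen, 2016; Billig, 2026). Soft-DTW produces it by counting paths.

For a shift by $k=o(\min(m,m'))$, with $m=a_1$ and $m'=a_\ell$, the coefficient of $k^2$ is therefore asymptotically $\frac1{2\sqrt2}(\frac1m+\frac1{m'})$. For comparison, the lower bound of Janati et al. (2019) on the unsymmetrized gap has coefficient $\frac{2-\sqrt2}{2}(\frac1{m+m'}+\frac1{m'})$.

**Positive temperature.** The margins in Lemma 2 allow exact statements for $\beta>0$.

**Theorem 3.** *Let $T\ge3$ and let $u$ be a pattern.*

*(a) If $\mu/\beta\ge2\log(TD_T)$, then $d_\beta$ is a squared Hilbert distance on the set of all shifts of any $x\in\mathcal W_T(u)$.*

*(b) If $\mu/\beta\ge\frac12\log D_T+9\log(2T)$, then $\sqrt{d_\beta}$ is a metric on $\mathcal W_T(u)$.*

*(c) If the $u_i$ are pairwise distinct, the condition $\mu/\beta\ge9\log(2T)$ suffices in (b).*

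*Proof.* Let $c\ne0$ be a contrast on $\mathcal W_T(u)$. Its marginals $c^{(i)}_j=\sum_{a:\,a_i=j}c_{x^a}$ are contrasts too. By Lemma 3(iii), $|\log(Z_\beta/Z_0)-\eta/2|\le\eta/2$. Constants do not contribute to $Q_\beta$, so

$$Q_\beta(c)\ge\sum_{i=1}^\ell\Lambda(c^{(i)})-\frac\eta2\|c\|_1^2 . \tag{6}$$

Every term of the sum is non-negative by Theorem 1.

(a) Let $c$ be supported on the shifts of $x$. A shift is determined by its first duration, and also by its last. Both lie in $\{1,\dots,T-1\}$. Hence $\|c^{(1)}\|_1=\|c^{(\ell)}\|_1=\|c\|_1$, and by Lemma 2(ii) the sum in (6) is at least $8\|c\|_1^2/(TD_T^2)$. The hypothesis gives $q\le(TD_T)^{-2}$, so $\eta\le9/(TD_T^2)$. Thus $Q_\beta(c)>0$, and Schoenberg's theorem applies.

(b), (c) Under either hypothesis, Lemma 3(iii) holds with

$$\eta\le9T^2(2T)^{-9}\le\frac1{512\,T^5}.$$

Let $c$ be supported on at most three series $x,y,z$. After scaling and relabeling, $c_y=-1$, $c_x\ge\frac12$ and $c_z=1-c_x\ge0$. Choose an index $i$ at which the durations of $x$ and $y$ differ. Then $\|c^{(i)}\|_\infty\ge\frac12$, while $\|c\|_1=2$. By (6) and Lemma 2(i),

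$$Q_\beta(c)\ge\frac1{64\,T^5}-\frac1{256\,T^5}>0 .$$

So $d_\beta$ is positive off the diagonal, and any three series embed isometrically in a Hilbert space. The triangle inequality follows. ∎

## 5 Counterexamples

Both examples use the pattern $(u,v,u)$, a pulse on a flat baseline, with any cost. Here $\mu=C(u,v)$ and every mismatch has weight $q$.

### 5.1 The critical temperature

A short pulse can be left unmatched at small cost. Lengthening it by one sample is a small move for $d_\beta$, but makes this shortcut much more expensive.

**Proposition 3.** *If $80\le\mu/\beta\le\frac12\log D_T-5\sqrt T$, then $d_\beta$ is not the square of a metric on the warps of $(u,v,u)$ of length $T$.*

*Proof.* Write $\theta=\mu/\beta$ and $L=\log D_T$. We use the bound $D_{m+1}\le(1+\sqrt2)^2D_m\le e^{1.8}D_m$ (Janati et al., 2019, 2022). It gives $80\le\theta\le0.9T-5\sqrt T$, so $\theta\le T$ and $T\ge100$.

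Let $x,y,z$ have respective durations

$$(T-2,1,1),\qquad(1,1,T-2),\qquad(1,2,T-3).$$

All partition functions are at most $D_T$. By Lemma 3(i),

$$\log Z_\beta(x,x)\ge L-3.6,\qquad\log Z_\beta(z,z)\ge L-5.4,\qquad\log Z_\beta(y,z)\ge L-5.4 .$$

Between $x$ and $y$, consider the paths that begin with $(1,1),(1,2),(1,3)$ and end with $(T-2,T),(T-1,T),(T,T)$. There are $D_{T-2}$ of them, each with exactly two mismatches. Hence

$$d_\beta(x,y)\le2\theta+3.6,\qquad d_\beta(y,z)\le5.4 .$$

Since $\theta\ge80$, the triangle inequality would imply

$$d_\beta(x,z)\le2\theta+9+7\sqrt\theta. \tag{7}$$

Between $x$ and $z$, a path that avoids $(T-1,2)$ and $(T-1,3)$ has at least three mismatches: one in row $T-1$ and one in each of columns 2 and 3. Since $D_{n,2}=2n-1$ and $D_{n,3}=2n^2-2n+1$, the number of other paths is at most

$$D_{T-1,2}D_{2,T-1}+D_{T-1,3}D_{2,T-2}\le4T^3 .$$

So $Z_\beta(x,z)\le4T^3+q^3D_T$, and

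$$d_\beta(x,z)\ge\min\{3\theta,\ L-\log(4T^3)\}-5.2 .$$

This contradicts (7). Indeed, $\theta-7\sqrt\theta>14.2$ for $\theta\ge80$, and

$$L-2\theta-7\sqrt\theta\ge3\sqrt T>14.2+\log(4T^3)\quad\text{for }T\ge100. \qquad ∎$$

Combining Proposition 3 with Theorem 3(b) and the classical estimate $\log D_T\sim2T\log(1+\sqrt2)$ gives the threshold.

**Corollary 1.** *Let $\theta_T$ be the infimum of those $\theta$ for which $\sqrt{d_\beta}$ is a metric on $\mathcal W_T(u)$ for every cost, pattern and temperature with $\mu/\beta\ge\theta$. For all large $T$,*

$$-5\sqrt T\le\theta_T-\tfrac12\log D_T\le9\log(2T).$$

*In particular, $\theta_T\sim T\log(1+\sqrt2)$.*

Janati et al. (2019) observed empirically that their quadratic bound holds well beyond condition (1). For the triangle inequality on warps, their condition is asymptotically sharp up to a factor of two.

### 5.2 Six warps with no exact embedding

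Theorem 3(a) cannot be extended from shifts to all warps, however low the temperature.

**Proposition 4.** *For all sufficiently small $\beta>0$, $d_\beta$ is not a squared Hilbert distance on the six warps of $(u,v,u)$ whose durations are the permutations of $(1,2,4)$.*

*Proof.* Let $c$ be the sign of the permutation. All its marginals vanish, so $\log Z_0$ does not contribute to $Q_\beta(c)$. By Lemma 3,

$$\log Z_\beta=\log Z_0+q(\Gamma_1+\Gamma_2)+O(q^2).$$

Index matrices by $\{1,2,4\}$; in this proof, products are matrix products. As a function of $(a_1,a_2)$, or of $(a_2,a_3)$, the contrast $c$ is the matrix $\Omega$ below:

$$\Omega=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\quad R=\begin{pmatrix}1&2&2\\1&\frac43&\frac{12}7\\1&\frac87&\frac{88}{63}\end{pmatrix},\quad\Omega R=\frac1{63}\begin{pmatrix}0&12&20\\0&-54&-38\\0&42&18\end{pmatrix}.$$

Each of the four products in $\Gamma_1+\Gamma_2$ contributes

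$$\operatorname{tr}(\Omega^\top R\,\Omega R)=-\operatorname{tr}\big((\Omega R)^2\big)=-\frac{54^2+18^2-2\cdot38\cdot42}{63^2}=-\frac{16}{1323}.$$

Hence $Q_\beta(c)=-\frac{64}{1323}\,q+O(q^2)$, which is negative for small $\beta$. ∎

## 6 Conclusion

The sensitivity of soft-DTW to time shifts is part of a Hilbert geometry on all time warps, which comes from the infinite divisibility of the Delannoy matrix. The embedding is exact at zero temperature, and remains exact for shifts at low temperature. The triangle inequality holds up to a critical temperature that we determined to first order. These results concern warps of a common signal, which are exactly the series that DTW cannot distinguish. They make no claim about series with different patterns.

## A Proofs

### A.1 Proof of Lemma 3

Let $B_{i,j}$ be the block of cells that pairs the $i$-th plateau of $x^a$ (rows) with the $j$-th plateau of $x^b$ (columns). Call $i-j$ the *level* of these cells. A path starts and ends at level 0, and each step changes the level by at most one. Cells of level 0 have zero cost, and cells of level $\pm1$ are mismatches. In particular, a path that reaches level $\pm2$ has at least two mismatches.

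**(i)** A path without mismatch stays at level 0. It can pass from $B_{i,i}$ to $B_{i+1,i+1}$ only by the diagonal step between their adjacent corners. There are $D_{a_i,b_i}$ ways to cross $B_{i,i}$.

**(ii)** If a path has exactly one mismatch, that cell has level $\pm1$ and all others have level 0. Suppose it lies in $B_{i+1,i}$. Its predecessor is then in $B_{i,i}$ and its successor in $B_{i+1,i+1}$, so it lies in the first row and last column of its block.

The predecessor is one of the last two cells of the last row of $B_{i,i}$. The successor is one of the first two cells of the first column of $B_{i+1,i+1}$. These blocks can therefore be crossed in

$$D_{a_i,b_i}+D_{a_i,b_i-1}\qquad\text{and}\qquad D_{a_{i+1},b_{i+1}}+D_{a_{i+1}-1,b_{i+1}}$$

ways, respectively. The total is $Z_0R_{a_i,b_i}R_{b_{i+1},a_{i+1}}$. The block $B_{i,i+1}$ gives the other term of $\Gamma_i$.

**(iii)** Each mismatch has weight at most $q$, and $\sum_i\Gamma_i\le8T$. Thus $Z_0\le Z_\beta\le Z_0(1+8Tq)+q^2D_T$. The first bound follows because $Z_0\ge1$.

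Now suppose the $u_i$ are pairwise distinct, so that every cell of non-zero level is a mismatch. For a path with $r$ mismatches, record the set of these cells and the steps entering and leaving each of them. There are at most $(9T^2)^r/r!$ possible records.

By monotonicity, the path meets each $B_{i,i}$ in a single, possibly empty, piece. This piece starts at the end of a recorded step if one enters the block, and at the first corner otherwise. It ends at the start of a recorded step if one leaves the block. Otherwise it ends at the last corner, and the path continues diagonally into $B_{i+1,i+1}$ if $i<\ell$.

Following the path from $(1,1)$, the record thus determines which diagonal blocks are visited and the endpoints of each piece. Each piece has at most $D_{a_i,b_i}$ choices, so at most $Z_0$ paths share a record. Hence

$$Z_\beta\le Z_0\sum_{r\ge0}\frac{(9T^2q)^r}{r!}=Z_0\,e^{9T^2q}. \qquad ∎$$

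### A.2 Proof of Proposition 2

We may assume $a<b$. By telescoping,

$$\delta(a,b)=\frac12\sum_{m,n=a}^{b-1}\kappa(m,n),\qquad\kappa(m,n)=\log\frac{D_{m+1,n+1}D_{m,n}}{D_{m+1,n}D_{m,n+1}} .$$

Fix $m,n\ge a$ and set $\rho=\sqrt{m^2+n^2}$. We will show that

$$1\le\rho\,\kappa(m,n)\le1+6/a. \tag{8}$$

**An exact formula.** Recall the classical identity $D_{m+1,n+1}=\sum_k2^k\binom mk\binom nk$. Let $K$ be a random integer with probabilities proportional to these summands. Denote its mean by $\bar k$, its variance by $V>0$ and its third central moment by $M$. Put $B=(m-\bar k)(n-\bar k)>0$. Since $\binom{m-1}k=\frac{m-k}m\binom mk$,

$$e^{\kappa(m,n)}=\frac{\mathbb E[(m-K)(n-K)]}{B}=1+\frac VB .$$

The ratio of consecutive summands gives, for every function $f$,

$$\mathbb E[K^2f(K)]=2\,\mathbb E[(m-K)(n-K)f(K+1)].$$

Taking $f=1$ yields $V=\bar k^2-2B$, that is, $(m+n-\bar k)^2=\rho^2-V$. Taking $f(k)=k-\bar k$ yields

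$$2\bar kV+M=2\big[B+V-(m+n-2\bar k)V+M\big].$$

Together, these identities give

$$\frac BV=\sqrt{\rho^2-V}-1-\frac M{2V}. \tag{9}$$

**Bounding the moments.** By symmetry, assume $m\le n$. In terms of Jacobi polynomials,

$$\sum_k\binom mk\binom nkz^k=(1-z)^mP_m^{(0,n-m)}\Big(\frac{1+z}{1-z}\Big).$$

The polynomial $P_m^{(0,n-m)}$ has $m$ zeros in $(-1,1)$ (Szegő, 1975, Theorem 3.3.1). So the generating polynomial of $K$ has $m$ negative roots, and $K$ is distributed as a sum of $m$ independent Bernoulli variables. It follows that $|M|\le V\le m/4$.

Since $\sqrt{\rho^2-V}\ge\rho-V/\rho\ge\rho-\frac14$, equation (9) gives

$$\rho-\tfrac74\le B/V\le\rho-\tfrac12 .$$

The upper bound implies $\kappa\ge\log\frac{\rho+1/2}{\rho-1/2}\ge1/\rho$. If $(m,n)\ne(1,1)$, then $\rho\ge\sqrt5$, so $\rho-\frac74\ge0.21\rho\ge0.21\sqrt2\,a$. Therefore

$$\rho\kappa\le\frac{\rho}{\rho-7/4}\le1+\frac6a .$$

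For $(m,n)=(1,1)$, we have $\rho\kappa=\sqrt2\log3<2$. This proves (8).

**Summation.** On the square $[m,m+1]\times[n,n+1]$ we have $\rho\le\sqrt{s^2+t^2}\le(1+1/a)\rho$. Combining this with (8) and summing over $m,n$,

$$h\le\delta\le(1+6/a)(1+1/a)\,h\le(1+13/a)\,h .$$

The inequality $s^2+t^2\ge2st$ gives $h(a,b)\le\sqrt2(\sqrt b-\sqrt a)^2$. Jensen's inequality gives

$$h(a,b)\ge\frac{(b-a)^2}{2\sqrt{2(a^2+ab+b^2)/3}}\ge\sqrt{\frac38}\,\frac{(b-a)^2}{a+b}\ge0.6\,\big(\sqrt b-\sqrt a\big)^2 .$$

Since $14\sqrt2<20$, summing over the plateaus completes the proof. ∎
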